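# A Short Proof of Convergence for the Generalized Hebbian Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—*An elementary proof is given of Sanger's theorem that the Generalized Hebbian Algorithm learns the leading eigenvectors of the input correlation matrix. The inputs are bounded, independent and identically distributed, and the initial weights are independent of them and have a density. The learning rates have infinite sum, while some power of them is summable. For distinct positive eigenvalues it is shown that, with probability one, either the weights tend to infinity or they converge, up to sign, to the eigenvectors in order. An explicit bound on the rates excludes divergence. Examples show that the original statement is false without such qualifications. The proof uses no stochastic approximation theorem, differential equation, or stable manifold. With repeated or zero eigenvalues, bounded weights almost surely approach the set of solutions, provided the eigenvalues being extracted are positive.*

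**Keywords**—Hebbian learning, Principal components, Stochastic approximation, Almost sure convergence, Random initialization.

## INTRODUCTION

The Generalized Hebbian Algorithm (GHA) of Sanger (1989) trains a linear network to extract principal components from a stream of samples. Its main theorem says that, from random initial weights, the network almost surely learns the leading eigenvectors of the input correlation matrix.

The usual approach to such a result has four parts. One bounds the weights, passes to an averaged differential equation by a general theorem, analyzes that equation, and excludes its unstable equilibria by a second general theorem. Sanger cites Ljung (1977) for the second part and works out the third. He asserts the first without proof and does not treat the fourth.

This paper gives a direct argument that needs neither general theorem. One inequality bounds the weights. Grouping the updates into blocks removes the noise. Two scalar recursions then show that each weight vector either finds its eigenvector or is eventually confined to an explicit compact set. Inside that set, two trajectories which differ along the desired eigenvector are driven apart, so confinement has probability zero. Apart from calculus and basic measure theory, the only result used is Hoeffding's inequality.

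## 1. GENERALIZED HEBBIAN ALGORITHM

The network has input $x\in\mathbb R^N$ and output $y=Cx\in\mathbb R^M$, where $M<N$. For $t=0,1,\dots$ its weights are updated by

$$C(t+1)=C(t)+\gamma(t)\Big(y(t)x(t)^\top-\mathrm{LT}\big[y(t)y(t)^\top\big]C(t)\Big),\tag{1}$$

where LT retains the entries on and below the diagonal. We write $c_i^\top$ for the $i$th row of $C$, $|\cdot|$ for Euclidean length, and $\|\cdot\|$ for the operator norm. The matrix $Q=E[xx^\top]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $e_1,\dots,e_N$. We assume:

1. The inputs $x(t)$ are independent and identically distributed, with $|x(t)|\le K$.
2. The rates are fixed positive numbers with $\sum\gamma(t)=\infty$ and $\sum\gamma(t)^p<\infty$ for some $p>0$.
3. $C(0)$ has a probability density and is independent of the inputs.
4. The eigenvalues of $Q$ are distinct and positive.

These are the assumptions of section 2 of Sanger (1989), with "white" read as independent and "random weights" read as weights having a density.

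**Theorem 1:** *Under assumptions 1–4, with probability 1, either $\|C(t)\|\to\infty$, or $c_i(t)$ converges to $e_i$ or to $-e_i$ for every $i\le M$. The first alternative cannot occur if, for some $R\ge2$,*

$$\|C(0)\|^2\le R\qquad\text{and}\qquad\gamma(t)\le\frac1{3MK^2R}\quad\text{for all }t.\tag{2}$$

Sanger's printed statement omits the first alternative. His proof, however, requires the weights to return infinitely often to a compact set (his condition 6), which excludes that alternative. Theorem 1 therefore gives his entire conclusion under the conditions he works with, and (2) supplies a proved criterion for the return condition. Section 5 shows that neither the first alternative nor the summability of $\gamma^p$ can simply be deleted. Section 3 relaxes assumption 4.

The case $M=1$ is the rule of Oja (1982), and related algorithms with several outputs were studied by Oja and Karhunen (1985). The work closest to our treatment of unstable equilibria is that of Qiu, Ma, Milzarek, and Zhang (2026). Section 4 compares the arguments and identifies the borrowed ideas.

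## 2. PROOF OF THEOREM 1

### 2.1. Bounded Weights

Suppose that $R\ge2$, $\|C\|^2\le R$ and $\gamma\le1/(3MK^2R)$. We show that the updated matrix $C_+$ satisfies $\|C_+\|^2\le R$.

For a unit vector $v\in\mathbb R^M$, put

$$\sigma=y\cdot v,\qquad\tau=\sum_k y_k^2v_k^2,\qquad u=\mathrm{LT}[yy^\top]^\top v.$$

Since $u_k=y_k\sum_{j\ge k}y_jv_j$, we have $2v\cdot u=\sigma^2+\tau$. The Cauchy–Schwarz inequality gives $\sigma^2\le M\tau$ and $|u|^2\le M\tau|y|^2$. Also $|y|\le K\sqrt R$. From $C_+^\top v=C^\top(v-\gamma u)+\gamma\sigma x$ we obtain

$$\begin{aligned}
|C_+^\top v|^2&\le R|v-\gamma u|^2+2\gamma\sigma\,y\cdot(v-\gamma u)+\gamma^2\sigma^2K^2\\
&\le R-\gamma R\tau-\gamma(R-2)\sigma^2+\gamma^2\big(\sqrt R\,|u|+K|\sigma|\big)^2\\
&\le R-\gamma\tau\big(R-\gamma MK^2(R+1)^2\big)\ \le\ R,
\end{aligned}$$

because $(R+1)^2\le3R^2$.

This proves the last assertion of the theorem. Since $\gamma(t)\to0$, it also shows that a trajectory which visits a bounded set infinitely often is bounded. It remains to prove that, almost surely, a bounded trajectory converges as stated.

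### 2.2. Averaging Over Blocks

Divide time into consecutive nonempty blocks $[t_n,t_{n+1})$, starting at $t_0=0$. End each block as soon as the sum $h_n$ of its rates is at least $\sqrt{g_n}$, where $g_n$ is its largest rate. Then

$$\sqrt{g_n}\le h_n\le\sqrt{g_n}+g_n,\qquad h_n\to0,\qquad\sum h_n=\infty.$$

Put $X_t=x(t)x(t)^\top$. We claim that, with probability 1,

$$\frac1{h_n}\sum_{t_n\le t<t_{n+1}}\gamma(t)X_t\longrightarrow Q.\tag{3}$$

The inequality of Hoeffding (1963) states that a sum of independent variables with $|Y_t|\le b_t$ differs from its mean by at least $a>0$ with probability at most $2\exp(-a^2/(2\sum b_t^2))$. Within block $n$ we have $\sum\gamma(t)^2\le g_nh_n$. Hence a given entry in (3) is in error by at least $\varepsilon$ with probability at most

$$2\exp\Big(-\frac{\varepsilon^2h_n}{2K^4g_n}\Big)\le2\exp\Big(-\frac{\varepsilon^2}{2K^4\sqrt{g_n}}\Big)=O(g_n^p).$$

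These bounds are summable, so the Borel–Cantelli lemma gives (3). From now on we fix an input sequence satisfying (3).

### 2.3. Reduction to One Row

If a bounded trajectory fails to converge as stated, it has a first row that fails. No row is affected by later rows. We therefore fix $i$, together with initial values of the earlier rows for which $c_k(t)\to\pm e_k$ for all $k<i$. All events involved are Borel, so by Fubini's theorem and assumption 3 it suffices to show:

*For Lebesgue-almost every $c_i(0)$, if $c_i(t)$ is bounded then it converges to $\pm e_i$.*

By (1), row $i$ is updated by the map $w\mapsto w+\gamma(t)f_t(w)$, where

$$f_t(w)=P_tX_tw-(w^\top X_tw)w,\qquad P_t=I-\sum_{k<i}c_k(t)c_k(t)^\top.$$

Under this map, *preimages of null sets are null*. If $x(t)=0$, the map is the identity. Otherwise its Jacobian determinant is a nonzero polynomial in $w$, since its part of highest degree is

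$$\det\big(-\gamma[(x\cdot w)^2I+2(x\cdot w)wx^\top]\big)=3(-\gamma)^N(x\cdot w)^{2N}.$$

The map is thus a local diffeomorphism outside a null set, which proves the assertion.

The $f_t$ are cubic polynomials with uniformly bounded coefficients. By (3) and the convergence of $P_t$, their weighted block averages converge coefficientwise to

$$f(w)=Aw-(w^\top Qw)w,\qquad A=\sum_{k\ge i}\lambda_ke_ke_k^\top.$$

For large $n$, a point $w$ in a fixed bounded set moves by $O(h_n)$ during block $n$. By the chain rule, the composition of the updates in that block has derivative

$$\prod_t\Big(I+\gamma(t)Df_t\big(w+O(h_n)\big)\Big)=I+\sum_t\gamma(t)Df_t(w)+O(h_n^2)=I+h_nDf(w)+o(h_n).$$

Now set $z_n=Q^{1/2}c_i(t_n)$. Since $A$ commutes with $Q$, this change of coordinates turns $f$ into

$$G(z)=Az-|z|^2z.$$

We have $z_{n+1}=F_n(z_n)$, where $F_n(0)=0$ and $DF_n=I+h_nDG+o(h_n)$ uniformly on bounded sets. Integrating along a segment gives

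$$F_n(z)-F_n(z')=z-z'+h_n\big(G(z)-G(z')\big)+o(h_n)|z-z'|,\tag{4}$$

uniformly for $z,z'$ in any bounded set. We will use (4) once with $z'=0$ and once for a pair of trajectories.

Let $\lambda=\lambda_i$ be the largest eigenvalue of $A$, and let $\Pi$ be the orthogonal projection onto the corresponding eigenspace of $A$. Choose $\mu\in[0,\lambda)$ so that the other eigenvalues of $A$ lie in $[0,\mu]$. Define

$$m=\frac{\lambda+\mu}2,\qquad\delta=\frac{\lambda-\mu}2,\qquad B=\big\{z:\ |z|^2\le m,\ |\Pi z|^2\le\delta/4\big\}.$$

### 2.4. One Trajectory

We show that *a bounded row either converges to $\pm e_i$, or has $z_n\in B$ for all large $n$.*

If some $z_n$ is zero, the trajectory stays at $0\in B$. Otherwise put

$$r_n=|z_n|^2,\qquad s_n=|\Pi z_n|^2/r_n,\qquad\rho_n=z_n^\top Az_n/r_n,$$

so that

$$\lambda s_n\le\rho_n\le\lambda s_n+\mu(1-s_n).\tag{5}$$

With $z'=0$, eqn (4) reads $z_{n+1}=z_n+h_n(A-r_nI)z_n+o(h_n)|z_n|$. Taking the squared lengths of $z_{n+1}$ and $\Pi z_{n+1}$ gives

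$$\log r_{n+1}-\log r_n=2h_n(\rho_n-r_n)+o(h_n),\tag{6}$$

$$s_{n+1}-s_n=2h_ns_n(\lambda-\rho_n)+o(h_n)\ \ge\ 4\delta h_ns_n(1-s_n)+o(h_n).\tag{7}$$

One observation handles both recursions. Let $-\infty\le a<b<\infty$ and $\kappa>0$. Suppose that the increments of a real sequence $v_n$ tend to zero and, for large $n$, are at least $\kappa h_n$ whenever $a<v_n<b$. Then *either $v_n\le a$ for all large $n$, or $\liminf v_n\ge b$.* Indeed, if the sequence exceeds $a$ at a late time, it must reach $b$, since $\sum h_n=\infty$. After that it can fall below $b$ only by the length of one step.

Apply this to $s_n$ with $(a,b)=(\varepsilon,1-\varepsilon)$, for every small $\varepsilon>0$. It follows that $s_n\to0$ or $s_n\to1$.

Next take $a=-\infty$. Apply the observation to $\log r_n$ with $b=\log\theta$ for any $0<\theta<\liminf\rho_n$, and to $-\log r_n$ with $b=-\log\theta$ for any $\theta>\limsup\rho_n$. This yields

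$$\liminf\rho_n\le\liminf r_n\le\limsup r_n\le\limsup\rho_n.\tag{8}$$

If $s_n\to0$, then (5) and (8) give $\limsup r_n\le\mu<m$, and $\Pi z_n\to0$. So $z_n\in B$ for all large $n$.

If $s_n\to1$, they give $r_n\to\lambda$. So $c_i(t_n)=Q^{-1/2}z_n$ approaches the set of unit vectors in the range of $\Pi$, which is $\{e_i,-e_i\}$. The row moves only $O(h_n)$ during block $n$, so the sign eventually stays fixed and $c_i(t)$ converges.

### 2.5. Two Trajectories

It remains to show that *the initial values for which $z_n$ eventually stays in $B$ form a null set.*

Let $J=2\Pi-I$, and consider the quadratic form

$$V(d)=d^\top Jd=|\Pi d|^2-|(I-\Pi)d|^2.$$

Take $z,z'\in B$, and put $d=z-z'$, $\bar z=(z+z')/2\in B$ and $q=(|z|^2+|z'|^2)/2\le m$. Then

$$G(z)-G(z')=(A-mI)d+(m-q)d-2(\bar z\cdot d)\bar z.$$

Suppose that $V(d)\ge0$, and multiply the three terms on the right by $d^\top J$. The first gives at least $\delta|d|^2$, by the choice of $m$ and $\delta$. The second gives $(m-q)V(d)\ge0$. With $\alpha=\bar z\cdot\Pi d$ and $\beta=\bar z\cdot(I-\Pi)d$, the third gives

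$$-2(\alpha+\beta)(\alpha-\beta)\ge-2\alpha^2\ge-2|\Pi\bar z|^2|d|^2\ge-\tfrac12\delta|d|^2.$$

By (4) and $|d|^2\ge V(d)$, there is therefore an $n_0$, independent of $z$ and $z'$, such that for $n\ge n_0$

$$V\big(F_n(z)-F_n(z')\big)\ge V(d)+h_n\big(\delta-o(1)\big)|d|^2\ge\big(1+\tfrac12\delta h_n\big)V(d).\tag{9}$$

For $k\ge n_0$, let $S_k$ be the closed set of points whose trajectory under $F_k,F_{k+1},\dots$ lies entirely in $B$. Suppose two points of $S_k$ differed by a nonzero multiple of $e_i$. Their difference would have $V>0$, and (9) would drive $V$ to infinity, because $\sum h_n=\infty$. This is impossible in the bounded set $B$.

Thus every line parallel to $e_i$ meets $S_k$ at most once, and $S_k$ is null by Fubini's theorem. By section 2.3, the set of $c_i(0)$ for which $z_k\in S_k$ is also null. Taking the union over $k$ completes the proof of Theorem 1. ∎

## 3. REPEATED AND ZERO EIGENVALUES

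Sanger remarks, without proof, that assumption 4 can be relaxed. The target matrix need then no longer be unique up to signs. Let $\mathcal T_i$ be the compact set of $i\times N$ matrices with orthonormal rows whose $k$th row is an eigenvector for $\lambda_k$, for each $k\le i$.

**Theorem 2:** *Under assumptions 1–3 and $\lambda_M>0$, with probability 1, either $\|C(t)\|\to\infty$ or the distance from $C(t)$ to $\mathcal T_M$ tends to zero. Condition (2) excludes the first alternative.*

Sections 2.1 and 2.2 did not use assumption 4. Suppose first that $Q$ is invertible. In section 2.3 we now know only that the earlier rows approach $\mathcal T_{i-1}$. We will rotate the coordinates so that they converge.

Let $H_n$ be the matrix of these rows at time $t_n$. By (1) and (3),

$$H_{n+1}-H_n=h_n\big(H_nQ-\mathrm{LT}[H_nQH_n^\top]H_n\big)+o(h_n)=o(h_n),$$

since the expression in parentheses vanishes on $\mathcal T_{i-1}$. Project each row of $H_n$ onto its eigenspace and apply the Gram–Schmidt process. This operation is smooth near $\mathcal T_{i-1}$ and fixes each point of that set. For large $n$ it gives $\hat H_n\in\mathcal T_{i-1}$ with $\hat H_n-H_n\to0$ and $\hat H_{n+1}-\hat H_n=o(h_n)$.

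Rotating one row at a time within its eigenspace, while fixing the rows already matched, carries $\hat H_{n+1}$ to $\hat H_n$ by an orthogonal map of the form $I+o(h_n)$. By composing such maps we obtain orthogonal matrices $U_n$ which commute with $Q$, satisfy $U_{n+1}-U_n=o(h_n)$, and for large $n$ send the rows of $\hat H_n$ to $e_1,\dots,e_{i-1}$.

For $t$ in block $n$ we then have $U_nP_tU_n^\top\to I-\sum_{k<i}e_ke_k^\top$. Hence (4) holds in the coordinates $z_n=U_nQ^{1/2}c_i(t_n)$, the change from $U_n$ to $U_{n+1}$ being absorbed in the error term. Sections 2.4 and 2.5 used the rank of $\Pi$ only to identify the unit vectors in its range as $\pm e_i$. They now show that, for almost every $c_i(0)$, a bounded row approaches the unit eigenvectors for $\lambda_i$ that are orthogonal to the rows of $\hat H_n$. The first $i$ rows therefore approach $\mathcal T_i$, as required.

If $Q$ is singular, the inputs lie almost surely in its range $W$, which has dimension at least $M$. Write $C=C'+C''$, with rows in $W$ and $W^\perp$ respectively. Then $C'$ obeys (1) on $W$. We never used the strict inequality $M<N$, so almost surely a bounded $C'$ approaches $\mathcal T_M$. The other part obeys

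$$C''(t+1)=\big(I-\gamma(t)\mathrm{LT}[C'(t)X_tC'(t)^\top]\big)C''(t).$$

By (3), block $n$ multiplies $C''$ by $I-h_n\,\mathrm{diag}(\lambda_1,\dots,\lambda_M)+o(h_n)$. The norm of this matrix is eventually at most $1-\lambda_Mh_n/2$, so $C''\to0$. ∎

## 4. RELATED PROOFS

### 4.1. Differential Equation Methods

The induction over rows and the deflated matrix $A$ come from Sanger (1989). Treating direction and length separately, as in section 2.4, follows his argument and that of Oja (1982). Averaging over windows of time is the basic idea of Ljung (1977) and Kushner and Clark (1978), and the use of exponential inequalities for this purpose is standard (Benaïm, 1999). Here that idea reduces to (3), because the update is linear in $xx^\top$.

Hornik and Kuan (1992) study the stability of the averaged equations for GHA and related rules. Karhunen (1994) gives bounds on the rates that keep Oja's symmetric subspace rule bounded, and section 2.1 is in the same spirit. Gang and Bajwa (2022) analyze deterministic versions of GHA in which a fixed covariance matrix replaces $xx^\top$.

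### 4.2. Escape Through Noise

Sanger takes the domain of attraction of the desired solution to contain all bounded matrices. It cannot contain the other equilibria, so a further argument is needed to show that they are avoided. Pemantle (1990) and Brandière and Duflo (1996) prove avoidance when the noise excites an unstable direction. Brandière (1998) extends this approach and applies it to a principal component algorithm with multiple eigenvalues. Assumptions 1–4 provide no such excitation, as section 5.1 shows.

### 4.3. Escape Through Initialization

Lee, Simchowitz, Jordan, and Recht (2016) obtain avoidance from random initialization by the stable manifold theorem. Panageas, Piliouras, and Wang (2019) and Muşat and Boumal (2026) treat varying step sizes. Qiu et al. (2026) treat stochastic recursions. They fix the noise, show that trapped points form a null set, and apply Fubini's theorem, which is also our plan. Their proof uses a path-dependent change of variables and a Lyapunov–Perron construction. Their theorem covers far more general vector fields, but it assumes globally invertible updates, which the cubic maps (1) are not. Boundedness and convergence to an equilibrium would also have to be proved separately.

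The cone $V\ge0$ is a classical tool of hyperbolic dynamics (Katok & Hasselblatt, 1995). Jin, Ge, Netrapalli, Kakade, and Jordan (2017) compare two trajectories displaced along an unstable direction to show that a trapping region is thin. Requiring only that preimages of null sets be null, in place of invertibility, is also a known device (Muşat & Boumal, 2025).

The simplification here comes from combining (4) with the identity for $G(z)-G(z')$. The error in (4) is proportional to $|z-z'|$, so one estimate serves for both convergence and avoidance. The identity gives the cone inequality on all of $B$, which contains every unwanted equilibrium. There is thus no need to prove convergence to those equilibria, to linearize at them, or to construct their stable sets.

## 5. EXAMPLES

The following examples, with $M=1$ and $N=2$, show why Theorem 1 is worded differently from the original statement.

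### 5.1. Large Early Steps

Take Sanger's harmonic rates $\gamma(t)=1/(t+1)$, and let $x$ be uniform on $\{\pm2e_1,\pm e_2\}$. The eigenvalues of $Q$ are $2$ and $1/2$. Write $c_1=\alpha e_1+\beta e_2$. Depending on the input, an update multiplies the coordinates $(\alpha,\beta)$ by the factors

$$(1+4\gamma-4\gamma\alpha^2,\ \ 1-4\gamma\alpha^2)\qquad\text{or}\qquad(1-\gamma\beta^2,\ \ 1+\gamma-\gamma\beta^2).$$

If $\alpha^2,\beta^2\ge4(t+1)$, all four factors are at most $-2$, so the same condition holds at time $t+1$. Every start with $|\alpha|,|\beta|\ge2$ therefore diverges. For Gaussian initial weights this has positive probability.

The line $\alpha=0$ is invariant under every input. Noise alone thus cannot move the weights away from the wrong eigenvector.

Sanger also mentions clipping the entries to $[-a,a]$, but this does not restore the unrestricted statement. Take $e_2=(1,1)/\sqrt2$, any $a\ge2$, and initial weights uniform on $[-a,a]^2$. At $t=0$ the input $\pm e_2$ sends $(a,a)$ to $(2-2a^2)(a,a)$. All starts near that corner are then clipped to $(-a,-a)$ and remain on the line $\alpha=0$ forever. Under (2), by contrast, clipping at $a\ge\sqrt R$ never takes effect, and Theorem 1 applies.

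### 5.2. Slowly Decreasing Rates

Let $x$ be uniform on the four points $(\pm2,\pm1)$, so that $Q=\mathrm{diag}(4,1)$. Take $\gamma(t)=\eta/\log(t+2)$ for any $\eta>0$. These rates tend to zero and have infinite sum.

The interval $[8^k,2\cdot8^k)$ contains $\lfloor8^k/k\rfloor$ disjoint runs of $k$ steps. Each run consists entirely of the input $(2,1)$ with probability $4^{-k}$. By the second Borel–Cantelli lemma, infinitely many runs do so, almost surely. If $c_1(t)$ converged to $\pm e_1$, its second coordinate would change by $\pm2\eta/\log8+o(1)$ across each such run, a contradiction. Convergence to $\pm e_1$ therefore has probability zero.

## CONCLUSION

Under assumptions 1–4, the weights of GHA almost surely either tend to infinity or converge, up to sign, to the leading eigenvectors in order, and the bound (2) rules out the former. After one norm inequality and one averaging estimate, the proof consists of two scalar recursions and one quadratic form. It requires no excitation by the noise and allows rates that are not square summable. It gives no rate of convergence, and for repeated eigenvalues it establishes approach to the solution set rather than convergence to a single matrix.

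## REFERENCES

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII* (pp. 1–68). Berlin: Springer.

Brandière, O. (1998). Some pathological traps for stochastic approximation. *SIAM Journal on Control and Optimization*, **36**, 1293–1314.

Brandière, O., & Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'I.H.P. Probabilités et Statistiques*, **32**, 395–427.

Gang, A., & Bajwa, W. U. (2022). A linearly convergent algorithm for distributed principal component analysis. *Signal Processing*, **193**, 108408. arXiv:2101.01300.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13–30.

Hornik, K., & Kuan, C.-M. (1992). Convergence analysis of local feature extraction algorithms. *Neural Networks*, **5**, 229–240.

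Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., & Jordan, M. I. (2017). How to escape saddle points efficiently. In *Proceedings of the 34th International Conference on Machine Learning* (pp. 1724–1732).

Karhunen, J. (1994). Stability of Oja's PCA subspace rule. *Neural Computation*, **6**, 739–747.

Katok, A., & Hasselblatt, B. (1995). *Introduction to the modern theory of dynamical systems*. Cambridge: Cambridge University Press.

Kushner, H. J., & Clark, D. S. (1978). *Stochastic approximation methods for constrained and unconstrained systems*. New York: Springer.

Lee, J. D., Simchowitz, M., Jordan, M. I., & Recht, B. (2016). *Gradient descent converges to minimizers*. arXiv:1602.04915.

Ljung, L. (1977). Analysis of recursive stochastic algorithms. *IEEE Transactions on Automatic Control*, **22**, 551–575.

Muşat, A.-A., & Boumal, N. (2025). *Gradient descent avoids strict saddles with a simple line-search method too*. arXiv:2507.13804.

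Muşat, A.-A., & Boumal, N. (2026). *A non-autonomous center-stable set theorem for saddle avoidance in optimization*. arXiv:2603.02782.

Oja, E. (1982). A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, **15**, 267–273.

Oja, E., & Karhunen, J. (1985). On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *Journal of Mathematical Analysis and Applications*, **106**, 69–84.

Panageas, I., Piliouras, G., & Wang, X. (2019). *First-order methods almost always avoid saddle points: The case of vanishing step-sizes*. arXiv:1906.07772.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, **18**, 698–712.

Qiu, J., Ma, B., Milzarek, A., & Zhang, J. (2026). *Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework*. arXiv:2608.03001.

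Sanger, T. D. (1989). Optimal unsupervised learning in a single-layer linear feedforward neural network. *Neural Networks*, **2**, 459–473.
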